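# On Optimal Selection Rules for the Equality Loop Check

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether the equality loop check $EVR_L$ prunes all infinite SLD derivations of a goal depends on the selection rule. Ferrucci, Pacini and Sessa showed that, for function free programs, a stack-queue rule which has this property keeps it when redundant atoms are eliminated from resolvents. The problem remains of finding a rule which has the property at all. We prove that the choice can be made once and for all. There is a computable selection rule, depending on the history of the derivation but not on the program, which makes $EVR_L$ complete for every definite program and goal for which some rule does. Function symbols are allowed. If some rule keeps all resultants within size $k$, the new rule keeps them within size $2^k(k+e)$, where $e$ is the size of the largest clause. No program independent rule can guarantee less than $2^k-1$. For function free programs, we characterise the goals for which a suitable rule exists and show that recognising them is EXPTIME-complete. For these programs, the same optimality is reached by a stack of queues with fixed priorities, whatever priority reductions are performed on the resolvents. With function symbols, no rule has this last property.

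## 1 Introduction

Two devices are commonly used to make a top-down interpreter terminate without tables. The first is a suitable *selection rule*. The second is a *loop check*, which abandons a derivation when some repetition is found in it.

When the first device is used alone, the best choice is known. Fair rules find every finite failure (Lassez and Maher 1984), and they give a finite SLD tree whenever some rule does (Ruggieri 2001; see Pedreschi et al. 2002 for a survey). In this sense the queue rule, which needs no knowledge of the program, is optimal for termination.

To our knowledge, no corresponding result has been available for the two devices together. The basic check $EVR_L$ prunes a derivation when a resultant is repeated up to renaming. Bol et al. (1991) proved that it is sound for every selection rule. They also proved that it is complete, i.e. it prunes all infinite derivations, for function free *restricted* programs under the leftmost rule. Further completeness results, for this and other checks, are given by Bol (1992), Ferrucci et al. (1995), and Pacini and Sessa (2000). These results are sufficient conditions on programs, stated for a fixed rule or for all rules.

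The closest work to ours is that of Ferrucci et al. (2000). They observed that completeness via a given rule may be destroyed by removing redundant atoms from resolvents. They introduced priority scheduling and the class of *stack-queue* rules, and proved that these rules preserve $EVR_L$ completeness for function free programs. Their theorem assumes that the check is complete via the chosen rule to begin with. Example 2.1 below gives a goal for which a good rule exists, although all stack-queue rules fail, the queue rule included.

Let us call a selection rule *optimal* if it makes $EVR_L$ complete for every program and goal for which some rule does. In Section 3 we prove that an optimal rule exists for the class of all definite programs. The rule selects an atom which occurs in the smallest resultant obtainable by replaying part of the current derivation. It succeeds even if we only assume that each infinite proof tree can be visited in bounded space by a scheduler which knows that tree in advance. Its overhead in the size of resultants is exponential, and we show that this cannot be avoided.

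Sections 4 and 5 deal with function free programs. Here we find that a good rule can be missing for just one reason: the goal can be rewritten into atoms which reproduce themselves as $p$ does under the clause $p\leftarrow p,p$. This yields a decision procedure. We also define a *nested queue* scheduling rule, which inspects neither atoms nor terms. It is optimal for function free programs, and it remains so under any use of the priority reductions of Ferrucci et al. (2000).

Some ingredients are classical. The rank of Section 4 is the Strahler or register number, whose connection with evaluation space goes back to Ershov (1958). Our obstruction resembles the expansive variables of context-free grammars (Ginsburg and Spanier 1968). Brázdil et al. (2010) compare the space used by online and offline schedulers for finite, randomly generated trees of independent tasks. In our setting the trees may be infinite, and the atoms interact through unification.

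## 2 Selection rules, proof trees and $EVR_L$ completeness

We use the standard notions of Logic Programming (Apt 1997). Programs are finite and definite. Goals are lists of atoms, $\#F$ is the length of the goal $F$, and $var(E)$ is the set of variables of the expression $E$. A *selection rule* is a function which chooses an atom in the last resolvent of each finite SLD derivation, if that resolvent is not empty. When we say that *some* rule has a property for a program $P$ and a goal $G$, the rule may be tailored to $P$ and $G$.

If a derivation of $G$ reaches the resolvent $N$ with the mgu's $\theta_0,\dots,\theta_{j-1}$, the pair $[N,G\theta_0\cdots\theta_{j-1}]$ is its $j$-th *resultant*. A derivation is *pruned by* $EVR_L$ if two of its resultants are variants. The check is *complete via* a rule $S$, for $P$ and $G$, if every infinite derivation of $G$ in $P$ via $S$ is pruned.

A stack-queue rule always rewrites the first atom. For each clause it fixes a splitting of the body into an initial part, placed before the old atoms, and a final part, placed after them. The next example shows that these rules do not suffice.

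**Example 2.1.** Consider the goal $q(2)$ and the program

$$
\begin{array}{ll}
c_0 = r(x,y)\leftarrow q(x),q(y) \qquad & c_3 = q(0)\leftarrow\\
c_1 = q(2)\leftarrow r(1,2) & c_4 = q(2)\leftarrow r(2,1)\\
c_2 = q(1)\leftarrow r(1,0) & c_5 = q(1)\leftarrow r(0,1).
\end{array}
$$

If we always select an atom whose greatest argument is least, no resolvent has more than three atoms. Hence $EVR_L$ is complete via this rule.

Now take any stack-queue rule, and the infinite derivation which uses only $c_0,\dots,c_3$. If the rule stacks both the body of $c_2$ and the first body atom of $c_0$, then $q(1)$ and $r(1,0)$ alternate forever in the first position, and copies of $q(0)$ accumulate. Otherwise, an atom not containing $2$ leaves the front, with its stacked descendants, within three steps. Then $c_1$ is applied infinitely often, and atoms $q(1)$ or $r(1,0)$ accumulate.

In both cases the length of resolvents is unbounded. Completeness via a stack-queue rule implies bounded length (Ferrucci et al. 2000, Lemma 6.2), so the check is not complete. Reversing the body of $c_0$ does not help, since $c_4,c_5$ can then replace $c_1,c_2$. □

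### 2.1 Bounded selection rules

We measure resultants as if equal subterms were shared.

**Definition 2.1 (size, bounded rules).** The *size* of a resultant $[N,G']$ is $\#N$ plus the number of distinct terms occurring in $N$ or $G'$, subterms included. The size of a clause is the length of its body plus the number of distinct terms occurring in the clause. We write $e$ for the greatest size of a clause of $P$, or $0$ if $P$ is empty.

A rule is *$k$-bounded* for $P$ and $G$ if all resultants of all derivations of $G$ in $P$ via that rule have size at most $k$. It is *bounded* if it is $k$-bounded for some $k$.

Since $P$ and $G$ contain finitely many symbols, there are finitely many resultants of size at most $k$, up to renaming. Thus $EVR_L$ prunes every infinite derivation whose resultants have bounded size. In particular, it is complete via every bounded rule.

The following converse adapts the argument of Lemmata 2.2 and 6.2 of Ferrucci et al. (2000). Two resultants are *similar* if they are variants up to the order of the atoms in the resolvent.

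**Lemma 2.1.** Suppose that every infinite derivation of $G$ in $P$ via a rule $S$ contains two similar resultants. Then some rule is bounded for $P$ and $G$.

*Proof.* Fix an SLD tree via $S$, and cut each branch at the first resultant which is similar to an earlier one. The remaining tree $U$ is finite by König's lemma. Call a node of $U$ regular if no cut was made at it. Each node of $U$ is similar to a regular node, and all the children of a regular node are in $U$.

Define a rule $S'$ as follows. If the last resultant is similar to that of a regular node, fix such a node and a correspondence of atoms, and select the atom corresponding to the one selected there by $S$. Otherwise, select the first atom. By induction on the length of derivations, each resultant via $S'$ is similar to one in $U$. Similar resultants have equal size, so $S'$ is bounded. □

### 2.2 Proof trees

To compare different rules, we separate the choice of clauses from the order in which they are applied. We use the skeletons of Deransart and Małuszyński (1993).

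A *skeleton* of $G$ in $P$ is a possibly infinite ordered tree, whose nodes are *expanded* or *open*. The root is expanded and has one child for each atom of $G$. Every other expanded node carries its own copy of a clause of $P$, with fresh variables, and has one child for each atom of the body. Open nodes have no children.

Thus each node $v$ other than the root corresponds to an atom $at(v)$ of $G$ or of its parent's clause. If $v$ is expanded, its *equation* equates $at(v)$ with the head of the clause at $v$.

**Definition 2.2 (prefixes, proof trees, runs).**

i) A *prefix* is a finite set $A$ of expanded nodes which contains the root and is closed under ancestors. We write $E(A)$ for the set of its equations. Its *frontier* $fr(A)$ consists of the nodes outside $A$ whose parent is in $A$.

ii) A *proof tree* is a skeleton in which $E(A)$ is unifiable for every prefix $A$. It is *full* if it has no open node.

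iii) For a prefix $A$ of a proof tree, $Rs(A)=[F\mu,G\mu]$, where $F$ lists the atoms of $fr(A)$ from left to right and $\mu$ is an mgu of $E(A)$. We write $sz(A)$ for the size of $Rs(A)$.

iv) A *run* is a sequence of prefixes which starts with the root alone and adds one node at each step.

An mgu of a system is unique up to renaming, and it can be computed by solving the equations one at a time, in any order. This gives the following standard correspondence.

**Property 2.1.** Each run $A_0,A_1,\dots$ in a proof tree determines an SLD derivation whose $j$-th resultant is a variant of $Rs(A_j)$. Conversely, each SLD derivation arises in this way from a proof tree whose expanded nodes are the root and the rewritten atoms.

We call the latter tree *the proof tree of the derivation*. A rule can be *followed* in any proof tree: at each stage we add the frontier node which the rule selects. The process stops only if the frontier is empty or the selected node is open. In an infinite full proof tree it never stops.

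## 3 The least size rule

The queue rule prefers the atoms which can be produced in the least number of steps. The next rule prefers those which can be made to appear in the smallest resultant.

**Definition 3.1 (least size rule).** Let $D$ be the set of expanded nodes in the proof tree of a finite derivation, so that $fr(D)$ represents the last resolvent. The *weight* of $v\in fr(D)$ is

$$\min\{\,sz(A)\mid A\subseteq D\text{ is a prefix and }v\in fr(A)\,\}.$$

The rule $LS$ selects the leftmost node of least weight.

The minimum is taken over a finite set of prefixes, which includes $D$. Hence $LS$ is computable from the derivation alone.

**Example 3.1.** Take the goal $p$ and the clauses $p\leftarrow p,q$ and $q\leftarrow q$. The rule $LS$ rewrites $p$ twice and obtains $p,q,q$, with weights $3,3,2$. It then selects the last atom, and the derivation is pruned. □

### 3.1 Unions of prefixes

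The prefix reached by $LS$ is the union of the small prefixes which justified its choices, each extended by one node. There may be arbitrarily many of them, and they may bind the same variables. We show that their union is nevertheless small.

We start from a familiar feature of unification, whose proof is recalled in Appendix A.

**Property 3.1.** Let $\Sigma$ be a finite set of terms closed under subterms. Every unifiable system of equations between terms of $\Sigma$ has an mgu $\mu$ such that $\Sigma\mu$ is closed under subterms.

Take for $\Sigma$ the terms of $Rs(A)$ together with those of the applied clause. For an expanded node $v\in fr(A)$, we obtain

$$sz(A\cup\{v\})\le sz(A)+e. \tag{1}$$

**Lemma 3.1 (union lemma).** If $A$ and $B$ are prefixes of one proof tree, then $sz(A\cup B)\le sz(A)+sz(B)$.

*Proof.* All mgu's below are idempotent and relevant. Let $C=A\cap B$, and let $\gamma$ be an mgu of $E(C)$. No node of $fr(C)$ belongs to both $A$ and $B$. We use the following notation.

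- $F_1$, $F_2$ and $F_0$ are the atoms, instantiated by $\gamma$, of the nodes of $fr(C)$ which lie in $A$, in $B$, and in neither, respectively. We put $H=(F_0,G\gamma)$.
- $E_1$ is the set of equations of $A-C$, instantiated by $\gamma$, and $\theta_1$ is an mgu of $E_1$.
- $N_1$ consists of the atoms of those nodes of $fr(A)$ whose parent is in $A-C$. They are not affected by $\gamma$.
- $E_2$, $\theta_2$ and $N_2$ are defined in the same way from $B$.

Up to the arrangement of their atoms, the three resultants are

$$Rs(A)=(H,F_2,N_1)\theta_1,\qquad Rs(B)=(H,F_1,N_2)\theta_2,\qquad Rs(A\cup B)=(H,N_1,N_2)\theta, \tag{2}$$

where $\theta$ is an mgu of $E_1\cup E_2$. Put

$$Z=var(H)\cup\big(var(F_1)\cap var(F_2)\big).$$

A variable of $E_1$ or $N_1$ occurs either in $F_1$ or in a clause copy of $A-C$, and symmetrically for $E_2$ and $N_2$. Hence every variable shared by $(H,E_1,N_1)$ and $(E_2,N_2)$ is in $Z$.

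Let a prime denote a renaming of all the variables involved to fresh ones. By the preceding observation, $Rs(A\cup B)$ is obtained, up to renaming, by applying to $(H,N_1,N_2')$ an mgu of

$$E_1\cup E_2'\cup\{z=z'\mid z\in Z\}.$$

Solving $E_1$ and $E_2'$ first, we see that it is a variant of $(H\theta_1,N_1\theta_1,N_2'\theta_2')\mu$, where $\mu$ is any mgu of

$$\{z\theta_1=z'\theta_2'\mid z\in Z\}. \tag{3}$$

Let $\Sigma$ be the set of all terms occurring in $Rs(A)$ or in $Rs(B)'$. Each $z\in Z$ occurs both in $(H,F_2)$ and in $(H,F_1)$. By (2), both sides of each equation in (3) therefore belong to $\Sigma$. So do the arguments of $H\theta_1$, $N_1\theta_1$ and $N_2'\theta_2'$. By Property 3.1, at most $|\Sigma|$ distinct terms occur in $Rs(A\cup B)$.

Finally $fr(A\cup B)\subseteq fr(A)\cup fr(B)$. Adding the counts of terms and atoms gives the inequality. □

The next lemma, a form of Kraft's inequality, says that few small prefixes can each contribute a node of their own to a union.

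**Lemma 3.2.** Let $w_1,\dots,w_r$ be distinct nodes, and let $A_1,\dots,A_r$ be prefixes with at most $k$ frontier nodes each. Suppose that $A_i$ contains all proper ancestors of $w_i$, and no $w_l$ with $l\ne i$. Then $r\le 2^k$.

*Proof.* By hypothesis, no $w_l$ is a proper ancestor of any $w_i$. Call a subtree occupied if it contains some $w_l$. Let $d(u)$ be the number of children of $u$ whose subtree is occupied.

Fix $i$, and let $u$ range over the proper ancestors of $w_i$. At $u$, exactly $d(u)-1$ occupied subtrees leave the path to $w_i$. Each of them hangs from a node of $A_i$ and contains a node outside $A_i$, so it contains a node of $fr(A_i)$. These subtrees are pairwise disjoint. Hence $\sum_u(d(u)-1)\le k$, and

$$\prod_u d(u)\le\prod_u 2^{d(u)-1}\le 2^k.$$

Now put a unit mass at the root, and let each proper ancestor of some $w_i$ divide its mass equally among its occupied child subtrees. Each $w_i$ receives at least $2^{-k}$, so $r\le2^k$. □

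**Lemma 3.3 (covering lemma).** Let $D$ be the union of a nonempty finite family of prefixes of the form $A\cup\{v\}$, where $A$ is a prefix, $v\in fr(A)$ and $sz(A)\le k$. Then $sz(D)\le 2^k(k+e)$.

*Proof.* Take a minimal subfamily $A_1\cup\{v_1\},\dots,A_r\cup\{v_r\}$ with union $D$. By minimality, the $i$-th member contains a node $w_i$ which lies in no other member. Since $v_i$ has no child in that member, all proper ancestors of $w_i$ are in $A_i$. Lemma 3.2 gives $r\le2^k$. By (1) and Lemma 3.1, $sz(D)\le r(k+e)$. □

### 3.2 Optimality

In the next two proofs, $D_0,D_1,\dots$ is the run of a derivation via $LS$, and $v_j$ is the node added to $D_j$.

Suppose that every $v_j$ has weight at most $k$ when it is selected. Then there are prefixes $A_j\subseteq D_j$ with $v_j\in fr(A_j)$ and $sz(A_j)\le k$. For $n>0$, the prefix $D_n$ is the union of the sets $A_j\cup\{v_j\}$ with $j<n$. By Lemma 3.3,

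$$sz(D_n)\le2^k(k+e). \tag{4}$$

**Theorem 3.1 (size bound).** If some rule is $k$-bounded for a program $P$ and a goal $G$, then $LS$ is $2^k(k+e)$-bounded for $P$ and $G$.

*Proof.* Let $S$ be $k$-bounded. In particular $sz(D_0)\le k$. Suppose that $fr(D_j)$ is not empty, and follow $S$ in the proof tree of the first $j$ steps. This tree is finite and has an open node, so none of its prefixes has an empty frontier. Hence the process stops at a prefix $A\subseteq D_j$ where $S$ selects an open node $v$.

Then $v\in fr(A)\cap fr(D_j)$ and $sz(A)\le k$. Thus $v$ has weight at most $k$, and so has the node selected by $LS$. The thesis follows from (4). □

We can now prove the main result. In condition c), the run may be chosen with knowledge of the whole tree, and the bound may vary from one tree to another.

**Theorem 3.2 (optimality of $LS$).** For every definite program $P$ and goal $G$, the following are equivalent:

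a) $EVR_L$ is complete via some selection rule;

b) $LS$ is bounded;

c) every infinite full proof tree of $G$ in $P$ has an infinite run whose prefixes have bounded size;

d) $EVR_L$ is complete via $LS$.

*Proof.* Lemma 2.1 and Theorem 3.1 give a) ⟹ b). For b) ⟹ c), follow $LS$ in the given tree. The implication d) ⟹ a) is trivial.

Assume c). Consider an infinite derivation via $LS$, with proof tree $T$. By (4), it is pruned if the weights of the selected nodes are bounded. There are two cases.

*First case ($T$ has an open node $v$).* From some stage on, $v$ belongs to every $fr(D_j)$. Its weight cannot increase as $D_j$ grows, and it is an upper bound for the weight of $v_j$.

*Second case ($T$ is full).* By c), $T$ has an infinite run whose prefixes have size at most some $k$. Given $j$, consider the first step of this run which adds a node $v\notin D_j$. It starts from a prefix $A\subseteq D_j$ with $v\in fr(A)$. So $v$ belongs to $fr(D_j)$ and has weight at most $k$. The same bound then holds for $v_j$. □

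### 3.3 The exponential overhead is necessary

For propositional programs, the size of a resultant is the length of its resolvent. If bodies have at most two atoms, Theorem 3.1 gives the bound $2^k(k+2)$. No program independent rule does much better.

**Theorem 3.3 (lower bound).** Let $R$ be any selection rule and $k\ge1$. There are a propositional program, with bodies of at most two atoms, and an atomic goal, for which some rule is $k$-bounded while $R$ produces a resolvent of length $2^k-1$.

*Proof.* Take a propositional symbol $p_u$ for each binary word $u$, and put $n=2^k-1$. Start from $p_\varepsilon$. Whenever $R$ selects $p_u$, apply the clause $p_u\leftarrow p_{u0},p_{u1}$. After $n-1$ steps the resolvent has $n$ atoms. Let $P$ consist of the applied clauses, together with a fact for each of these $n$ atoms.

Below $p_\varepsilon$, the only full proof tree is a binary tree with $n$ leaves. Visit it depth first, always starting with the child which has fewer leaves. That child has at most half of the leaves, and its sibling adds one atom to the resolvent while it waits. By induction, resolvents have at most $\lfloor\log_2 n\rfloor+1=k$ atoms. □

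## 4 Explosive goals in function free programs

In this section $P$ and $G$ are function free. Ground instances are taken over their constants, one constant being added if there is none. For ground goals, $F\Rightarrow F'$ means that a possibly empty SLD derivation leads from $F$ to $F'$ using ground instances of clauses of $P$.

Let $X_0$ be the finite set of atoms occurring in ground instances of $G$ or of clauses of $P$. Define

$$X_{i+1}=\{a\in X_0\mid a\Rightarrow F\text{ for some }F\text{ with }\#F\ge2\text{ and all atoms in }X_i\}.$$

The right-hand side is monotone in $X_i$. Hence the sequence decreases to a fixpoint $X_\infty$ in at most $|X_0|$ steps.

**Definition 4.1 (explosive goals).** The atoms of $X_\infty$ are *prolific*. The goal $G$ is *explosive* if $G'\Rightarrow F$ for some ground instance $G'$ of $G$ and some nonempty goal $F$ made of prolific atoms.

Every prolific atom can thus be rewritten into two or more prolific atoms, with nothing else left over. The last requirement matters. Under the clauses $p\leftarrow p,p,q$ and $q\leftarrow q$, no atom is prolific, and a rule which prefers $q$ is bounded.

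**Lemma 4.1.** If $G$ is explosive, no rule is bounded for $P$ and $G$.

*Proof.* Start with the finite tree of a derivation $G'\Rightarrow F$ as in Definition 4.1. At each open node, whose ground atom $a$ is prolific, graft the finite tree of a derivation from $a$ to two or more prolific atoms. Repeat this at all the new open nodes, forever. The result is an infinite full proof tree, since the ground instances solve all its equations. Each grafting point has an infinite subtree.

Follow any rule in this tree. By König's lemma, the union of the resulting run contains an infinite branch. This branch crosses infinitely many grafts. In each of them it passes beside another grafting point, so infinitely many disjoint infinite subtrees hang from it.

If a prefix contains the node from which such a subtree hangs, it has a frontier node in that subtree, because prefixes are finite. Hence the frontiers along the run are unbounded. □

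For the converse we need a measure of branching. Two nodes are *incomparable* if neither is an ancestor of the other.

**Definition 4.2 (rank, wild trees).** Every node has *rank* at least $0$. A node has rank at least $i+1$ if it has two incomparable descendants of rank at least $i$. Its rank is the supremum of the numbers so obtained, and may be infinite. A proof tree is *wild* if it is full and infinite, and every node other than the root whose subtree is infinite has infinite rank.

The rank of a node depends only on its subtree, and is at least the rank of each descendant.

**Lemma 4.2.** If $G$ has a wild proof tree, then $G$ is explosive.

*Proof.* Each finite set of equations of the tree has a solution in the finite set of constants. By compactness, one assignment of constants solves them all. Let $g(v)$ be the resulting ground instance of $at(v)$. We show by induction on $i$ that $g(v)\in X_i$ whenever $v$ is not the root and has rank at least $i$.

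This is clear for $i=0$. Suppose that $v$ has incomparable descendants $u_1,u_2$ of rank at least $i$. Starting from $g(v)$, rewrite the nodes on the paths to $u_1$ and $u_2$, these two excluded. Then rewrite all the nodes of the finite subtrees which leave these paths.

What remains consists of $u_1$, $u_2$ and the roots of some infinite subtrees. The latter have infinite rank, since the tree is wild. By the inductive hypothesis all remaining atoms are in $X_i$, so $g(v)\in X_{i+1}$.

It follows that the children of the root which have infinite subtrees carry prolific atoms, and there is at least one such child. The other children have finite full subtrees, so their atoms can be refuted. Thus $G$ is explosive. □

## 5 Nested queue scheduling and redundancy elimination

The rule $LS$ examines all prefixes of the current derivation. For function free programs, a much simpler mechanism suffices.

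We work in the priority model of Ferrucci et al. (2000), listing resolvents in order of priority. A *scheduling rule* rewrites the first atom, and inserts the body of the clause among the old atoms, whose order is never changed. Unlike the state rules on which that paper concentrates, our rule depends on the history.

In a *p-RSLD derivation*, the initial goal and every resolvent may undergo a *priority reduction*. This operation removes atoms $b$ for which $b\tau$ is a retained atom. The substitution $\tau$ must fix the variables of the retained atoms and of the current instance of $G$. Each retained atom then takes the earliest position among its own and those of the atoms it eliminates. Reductions are optional. The check p-$EVR_L$ is $EVR_L$ applied to the reduced resultants, in priority order.

As noted in the proof of Lemma 6.1 of that paper, a priority reduction can be described as follows:

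> (R) A substitution is applied to the resolvent, and some occurrences of atoms are deleted, each of which has become equal to an earlier occurrence that is kept.

We use the word *token* for an occurrence of an atom, traced from its creation until it is rewritten or deleted. A token deleted in (R) is *merged into* the first kept token equal to it. In this description tokens never change their relative order. A token *descends from* $t$ if it is produced from $t$ by a chain of rewriting steps, with no merging.

### 5.1 The nested queue rule

The resolvent is divided into consecutive queues $Q_n|\cdots|Q_1|Q_0$. The *base queue* $Q_0$ is permanent. The others belong to the active calls of a recursive procedure, with the most recent one in front. A call $Visit(j,O)$ has a *level* $j$ and an *output queue* $O$. It is always made on the first token $t$ of the resolvent.

**Definition 5.1 (the rule $NQ$).**

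i) $Visit(0,O)$ rewrites $t$ and appends the new tokens to $O$. They are its *output*.

ii) For $j>0$, $Visit(j,O)$ moves $t$ into a new queue $Q$ at the front, and performs *rounds* while $Q$ is not empty. A round calls $Visit(j-1,Q)$, in order, on the tokens which were in $Q$ at its beginning.

iii) As soon as two calls of one round have returned with nonempty output, the rounds are abandoned and $Q$ is *flushed*: $Visit(0,O)$ is called on each token of $Q$. The tokens thus appended to $O$ are the output of $Visit(j,O)$. If no flush occurs, the output is empty. In either case, the empty queue $Q$ is finally discarded and the call returns.

iv) The derivation proceeds in *phases* $h=1,2,\dots$. At the beginning of a phase all tokens are in $Q_0$, and they are all *marked*. While the first token is marked, its mark is removed and $Visit(h,Q_0)$ is called on it. This is a *main call*.

v) A reduction is performed immediately after the step which it follows. Deleted tokens leave their queues, and their marks pass to the tokens they are merged into. If a round or a flush reaches a marked token, the mark is removed and a main call is made in place of the prescribed call. This main call is not counted in iii).

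Without reductions, item v) never applies. Its purpose is to give an eliminating atom the level which was due to the eliminated one.

New tokens are unmarked, and marks only pass to earlier tokens. Hence the marked tokens of $Q_0$ always precede its unmarked ones, and no mark is left when a phase ends.

**Lemma 5.1.** Within any one phase of a p-RSLD derivation via $NQ$, the length of resolvents is bounded, even if the phase never ends.

*Proof.* Let $m\ge1$ bound the length of clause bodies, and put $r_j=m(3m)^j$. We claim that the output of a call of level $j$ has at most $r_j$ tokens and that, for $j>0$, its queue never has more than $3r_{j-1}$ tokens.

This is clear for $j=0$. For $j>0$, at the beginning of a round the queue holds either a single token or part of the output of one call of level $j-1$. So it has at most $r_{j-1}$ tokens. During the round it receives at most two such outputs. A flush therefore yields at most $3mr_{j-1}=r_j$ tokens, which proves the claim.

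Suppose that phase $h$ begins with $n$ tokens. Each main call consumes a mark, so there are at most $n$ main calls, and $Q_0$ never exceeds $n+nr_h$ tokens. Every other call has a lower level than its caller. Hence at most $n(h+1)$ calls are active at once, and by the claim their queues are bounded. □

### 5.2 Derivations with infinitely many phases

From a token $t$, pass to the token it is merged into, and so on. Call a p-RSLD derivation *fair* if, for every $t$, this chain ends with a rewritten token $t^*$. If $t$ itself is rewritten, then $t^*=t$.

A fair derivation can be unfolded, by treating each eliminated atom in the same way as the atom which eliminates it. Define a tree $W(t)$ as follows. Its top node carries a copy of the clause applied to $t^*$. Its immediate subtrees are $W(t_1),\dots,W(t_l)$, where $t_1,\dots,t_l$ are the tokens produced by that step. The *unfolding* $W$ of the derivation is the skeleton whose root has the subtrees $W(t)$, for the tokens $t$ of $G$.

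**Lemma 5.2 (unfolding lemma).** The unfolding of an infinite fair p-RSLD derivation is an infinite full proof tree.

*Proof.* The skeleton $W$ has no open node. It is infinite, because every rewritten token is a token of $G$ or descends from one, and so gives a node of its own.

Let $A$ be a prefix of $W$. Take a finite initial part of the derivation which contains all the steps corresponding to the nodes of $A$. For each token $t$ of this part, let $val(t)$ be its atom at creation, instantiated by all the later substitutions of the part. These include both the mgu's and the substitutions in (R). Then:

- the values of the tokens of $G$ form an instance of $G$;
- if $s$ is rewritten into $t_1,\dots,t_l$, then $val(s)\leftarrow val(t_1),\dots,val(t_l)$ is an instance of the applied clause;
- if $t$ is merged into $t'$, then $val(t)=val(t')$.

The goal $G$ and the clause copies in $A$ have pairwise disjoint variables, so they can be instantiated simultaneously to these instances. The equation of a node coming from the token $t$ becomes $val(t)=val(t^*)$, which holds. Hence $E(A)$ is unifiable. □

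The *rank of a token* $t$ is the rank of the top node of $W(t)$. Tokens which descend from $t$ have rank at most that of $t$. If two of them occur in one resolvent, they give incomparable nodes of $W(t)$.

**Lemma 5.3.** If every phase of an infinite p-RSLD derivation via $NQ$ ends, then the derivation is fair and its unfolding is wild.

*Proof.* Consider the chain of merges from a token. If it has not ended when the next phase begins, its current member is marked. The mark follows the chain until it is removed by a main call, which begins by rewriting the token on which it is made. This happens before the phase ends. So the derivation is fair, and $W$ is an infinite full proof tree by Lemma 5.2.

We first prove, by induction on $j$, that

$$\text{a call of level }j\text{ on a token of rank less than }j\text{ has empty output.} \tag{5}$$

For $j=0$ there is nothing to prove. Let $j>0$, and let $t$ be the token. During the call, only tokens in its own queue or in the queues in front of it are rewritten. These queues contain only $t$ and tokens descending from $t$.

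At the beginning of a round, at most one token of the queue has rank at least $j-1$, since two of them would give $t$ rank at least $j$. By the inductive hypothesis, at most one call of the round has nonempty output. So no flush occurs, and (5) holds.

Now suppose that $W$ is not wild. Then some token $s$ has finite rank $\rho$, while $W(s)$ is infinite. Call a token *thin* if its tree is infinite and its rank is at most $\rho$. A thin token can be merged only into a thin token, and rewriting it produces at least one thin token. Hence a thin token $t$ is present at the beginning of some phase $h>\rho$.

The mark of $t$ causes a main call on $t^*$. This call, and all the main calls nested in it, are made on tokens of rank less than $h$. By (5) their outputs are empty, so nothing is appended to $Q_0$ during the call. All the tokens produced during the call therefore stay in the queues created during the call.

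Since the phase ends, the call returns. By then each of these tokens has been rewritten or merged. If it was merged, it was merged into an earlier token, which lies in the same group of queues and so was also produced during the call.

Thus every node of $W(t^*)$ corresponds to one of the finitely many steps performed during the call. Along a branch, these steps occur at strictly increasing times. Hence $W(t)=W(t^*)$ is finite, which contradicts the choice of $t$. □

### 5.3 Optimality and tolerance

The preceding lemmata close a cycle of implications.

**Theorem 5.1 (characterisation and optimality of $NQ$).** For a function free program $P$ and a function free goal $G$, the following are equivalent:

a) $EVR_L$ is complete for SLD derivations via some selection rule;

b) $G$ is not explosive;

c) $G$ has no wild proof tree in $P$;

d) p-$EVR_L$ prunes every infinite p-RSLD derivation of $G$ in $P$ via $NQ$.

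*Proof.* Lemmata 2.1 and 4.1 give a) ⟹ b). Lemma 4.2 gives b) ⟹ c).

Assume c), and take an infinite p-RSLD derivation via $NQ$. By Lemma 5.3, one of its phases never ends. By Lemma 5.1, its resolvents have bounded length. Without function symbols, there are finitely many reduced resultants of bounded length, up to renaming. So the derivation is pruned, and d) holds.

Assume d). If no reduction is performed, $NQ$ acts as a selection rule, except that resolvents are listed in priority order. Each infinite derivation via this rule contains two similar resultants. By Lemma 2.1 some rule is bounded, which gives a). □

Ferrucci et al. (2000) also require a tolerant rule to preserve plain termination. A small change provides this. Let $NQ^+$ behave as $NQ$ until p-$EVR_L$ detects a repetition, and as the queue rule from then on.

**Corollary 5.1 (redundancy elimination tolerance).** Let $P$ and $G$ be function free.

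i) If $EVR_L$ is complete via some selection rule, then all infinite p-RSLD derivations via $NQ^+$ are pruned by p-$EVR_L$.

ii) If all SLD derivations via some selection rule are finite, then all p-RSLD derivations via $NQ^+$ are finite.

*Proof.* An unpruned derivation via $NQ^+$ is a derivation via $NQ$, so i) follows from Theorem 5.1.

For ii), we show that an infinite p-RSLD derivation via $NQ^+$ is fair. If it is not pruned, all its phases end by Lemma 5.1, and Lemma 5.3 applies. If it is pruned, it eventually follows the queue rule. The current member of any chain of merges then comes closer to the front at every step, until it is rewritten.

By Lemma 5.2, such a derivation gives an infinite full proof tree. Following any selection rule in this tree yields an infinite SLD derivation, against the hypothesis. □

Theorem 3.2 allows function symbols. The next example shows that they must be excluded when reductions are admitted, whatever rule is used.

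**Example 5.1.** Consider the goal $s$ and the program

$$s\leftarrow p(y),p(x),q(x)\qquad\quad p(f(z))\leftarrow p(z)\qquad\quad q(x)\leftarrow q(f(x)).$$

The leftmost SLD derivation is pruned after two steps. However, the first resolvent can be reduced by $\{y/x\}$ to $p(x),q(x)$. After $n$ further steps via any rule, the resolvent consists of $p(z)$ and $q(f^n(z))$, up to renaming. This infinite derivation is not pruned. □

Finally, condition b) of Theorem 5.1 can be tested effectively.

**Theorem 5.2 (complexity).** Given a function free program and a function free goal, it is EXPTIME-complete to decide whether $EVR_L$ is complete via some selection rule. The problem can be solved in time polynomial in the total size of the ground instances of the program and the goal.

*Proof.* For $X\subseteq X_0$ and $d\in\{0,1,2\}$, let $Y_d(X)$ be the set of atoms $a\in X_0$ such that $a\Rightarrow F$, for some $F$ with $\#F\ge d$ and all atoms in $X$. These are the least sets satisfying:

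- $X\subseteq Y_0(X)\cap Y_1(X)$;
- $a\in Y_d(X)$ whenever $a\leftarrow b_1,\dots,b_l$ is a ground instance of a clause, $b_i\in Y_{d_i}(X)$ for all $i$, and $d_1+\dots+d_l\ge d$.

They can be computed in time polynomial in the size of the ground instances. Since $X_{i+1}=Y_2(X_i)$, the same holds for $X_\infty$. The goal is explosive exactly when one of its ground instances has all atoms in $Y_0(X_\infty)$ and at least one in $Y_1(X_\infty)$.

The ground instances have at most exponential total size, so the problem is in EXPTIME. Hardness is proven in Appendix B. □

## 6 Conclusions

For definite programs, completeness of $EVR_L$ does not require a selection rule designed for the program at hand. The least size rule obtains it whenever it can be obtained, and so plays for this check the role which fair rules play for plain termination. An exponential increase in the size of resultants is the worst-case price of not knowing the program.

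For function free programs, the goals which admit a suitable rule are exactly the non-explosive ones, and they can be recognised in exponential time. A single stack-queue is too weak to handle all of them. A stack of queues handles them all, and no use of priority reduction can spoil it.

The results have some limits. They concern the variant check, and say nothing about optimal rules for the instance and subsumption checks. They bound the size of resultants, and we make no claim that the pruned trees are small or that $LS$ is cheap to compute. Finally, we have shown that reductions do no harm to $NQ$, but we have not characterised the further goals which become tractable only when reductions are compulsory.

## Appendix A

*Proof of Property 3.1.* Robinson's algorithm builds an mgu as a composition of bindings. If $\sigma$ is the substitution built so far, the next binding is $\{x/t\}$, where $x$ and $t$ are subterms of the current equations and $x$ does not occur in $t$.

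Suppose that $\Gamma=\Sigma\sigma$ is closed under subterms. Then $t\in\Gamma$. For $s\in\Gamma$, a subterm of $s\{x/t\}$ is either $u\{x/t\}$ for a subterm $u$ of $s$, or a subterm $u$ of $t$. In the second case $u=u\{x/t\}$, because $x$ does not occur in $t$. In both cases $u\in\Gamma$. So $\Gamma\{x/t\}$ is closed under subterms, and the property follows by induction. □

## Appendix B

*Proof of hardness in Theorem 5.2.* It is EXPTIME-complete to decide whether a ground atom $q(\bar a)$ belongs to the least Herbrand model of a function free program $P_0$ (Dantsin et al. 2001). We reduce this problem to explosiveness. This suffices, by Theorem 5.1 and the closure of EXPTIME under complement.

Add constants $0$ and $1$, and choose $n$, polynomial in the input size, such that $2^n$ exceeds the size of the Herbrand base. Give each predicate $n$ more arguments, called its *counter*. Replace each clause $p(\bar t)\leftarrow p_1(\bar t_1),\dots,p_l(\bar t_l)$, facts included, by

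$$p(\bar t,\bar y)\leftarrow succ(\bar x,\bar y),\,p_1(\bar t_1,\bar x),\dots,p_l(\bar t_l,\bar x),$$

where $succ$ is a new predicate and $\bar x,\bar y$ are tuples of $n$ fresh variables. For $1\le i\le n$, add the fact

$$succ(z_1,\dots,z_{i-1},0,1,\dots,1,\;z_1,\dots,z_{i-1},1,0,\dots,0)\leftarrow.$$

Finally, add $s\leftarrow s,s$ for a new symbol $s$. Let $G$ be the goal $q(\bar a,1,\dots,1),\,s$.

On binary tuples, $succ$ is the successor relation. Hence $q(\bar a,1,\dots,1)$ has a refutation exactly when $q(\bar a)$ is obtained within $2^n-1$ iterations of the immediate consequence operator of $P_0$. By the choice of $n$, this means that $q(\bar a)$ is in the least model.

The atom $s$ is prolific, and no $succ$ atom is. Suppose that some other atom is prolific. Order the constants so that $0<1$, and choose such an atom $a$ with lexicographically least counter. It can be rewritten into two or more prolific atoms. These are not $succ$ atoms, so all the $succ$ atoms produced on the way have been resolved against facts. Each ground instance of such a fact has its first half lexicographically smaller than its second half. So the resulting prolific atoms have smaller counters than $a$, a contradiction.

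Thus $X_\infty=\{s\}$. Since $s$ cannot be produced from the first atom of $G$, the goal is explosive exactly when that atom has a refutation. □
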